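# Spherical dimension under noise and Boolean operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spherical dimension of a concept class is the largest dimension of an antipodal sphere of realizable distributions. We ask whether a class free of Borsuk–Ulam obstructions can acquire arbitrarily large spheres when its concepts are combined by Boolean operations, or when realizability is weakened to a small advantage over random guessing. We prove that it cannot.

Both situations are controlled by the mod 2 homological version of the spherical dimension. If this parameter is less than $j$ and the dual VC dimension is at most $d$, then Boolean combinations of $k$ concepts admit spheres of dimension at most $(2kj)^{O(d)}$. The order of this exponent is optimal. Spheres of distributions with advantage $\gamma$ have dimension at most $(2j/\gamma)^{O(d)}$. The bounds also hold for homological spheres and do not depend on the domain. They apply to all extremal classes, and to all classes of bounded list replicability number, SCO dimension or sign-rank.

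## 1 Introduction

Much of the usefulness of the VC dimension comes from its robustness. It stays finite when concepts are combined by Boolean operations [Dud78]. It also survives noise: if every labeling of $n$ points agrees with some concept on a $(1+\gamma)/2$ fraction of them, then the VC dimension is $\Omega(\gamma^2n)$.

Chornomaz, Moran and Waknine [CMW25] replaced shattered sets with spheres. For a class $\mathcal H\subseteq\{\pm1\}^X$, let $\Delta^{\rm ant}_{\mathcal H}$ be the space of distributions that are realizable both before and after flipping all labels. The *spherical dimension* $\mathtt{sd}(\mathcal H)$ is the largest $n$ for which there is a continuous map $\mathbb S^n\to\Delta^{\rm ant}_{\mathcal H}$ that turns the antipodality into the label flip. They bound it in terms of four parameters:

- the least VC dimension $\mathtt{VC}^{\rm extr}$ of an extremal class containing $\mathcal H$;
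- the list replicability number $\mathtt{LR}_\varepsilon$, for $\varepsilon<1/2$;
- the least dimension $\mathtt{SCO}$ of a reduction to stochastic convex optimization;
- the sign-rank.

Each of these structures yields a continuous map $f$ from $\Delta^{\rm ant}_{\mathcal H}$ to a Euclidean space of bounded dimension with $f(\mu)\ne f(-\mu)$. When such a map exists, we say that $\mathcal H$ is *free of Borsuk–Ulam obstructions*. These maps rely on exact realizability by $\mathcal H$ itself, which leads to our question.

> **Question.** Can a class free of Borsuk–Ulam obstructions acquire spheres of unbounded dimension when we take Boolean combinations of a bounded number of its concepts? Can this happen when we allow distributions that the class predicts only with a fixed advantage?

For example, we know of no earlier bound on the spherical dimension of the symmetric differences of concepts from an extremal class of VC dimension 2.

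Both answers are negative. To state them, we use a classical invariant [Yan54, CF60]. For a space $B$ with a fixed-point free involution, let $w\in H^1(B/\pm;\mathbb F_2)$ be the class of the double cover $B\to B/\pm$. The *length* $\ell(B)$ is the least $n$ with $w^n=0$. Thus $\ell(\mathbb S^n)=n+1$ and $\ell(\emptyset)=0$. The number $\ell(B)-1$ is known as the Stiefel–Whitney height.

**Definition 1 (Homological spherical dimension).** For a class over a finite domain, let $\mathtt{hsd}(\mathcal H)=\ell(\Delta^{\rm ant}_{\mathcal H})-1$. For an infinite domain, take the supremum over its finite subsets.

Informally, $\mathtt{hsd}$ allows the sphere to be assembled from mod 2 chains. It fits between $\mathtt{sd}$ and all four upper bounds.

**Lemma 2.** *For a class over a finite domain,*
$$\mathtt{sd}\le\mathtt{hsd}\le2\min\{\mathtt{VC}^{\rm extr},\ \mathtt{LR}_\varepsilon,\ \mathtt{SCO},\ \text{sign-rank}\}.$$

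### What we prove

Throughout, $C$ denotes an absolute constant whose value may change, and
$$j=\mathtt{hsd}(\mathcal H)+2,\qquad d=\max\{1,\mathtt{VC}^*(\mathcal H)\}.$$
Since $\mathtt{sd}\ge\mathtt{VC}^*-2$ [CMW25], we have $d\le j$. So each bound below can be expressed in terms of $\mathtt{hsd}(\mathcal H)$ without reference to $d$.

Let $\mathcal H^{[k]}$ be the class of all functions $x\mapsto f(h_1(x),\dots,h_k(x))$, where $h_i\in\mathcal H$ and $f$ ranges over all Boolean functions.

**Theorem 3 (Boolean operations).** *For every class $\mathcal H$ and every $k\ge1$,*
$$\mathtt{sd}(\mathcal H^{[k]})\le\mathtt{hsd}(\mathcal H^{[k]})\le(2kj)^{Cd}.$$

Thus finiteness of $\mathtt{hsd}$ is preserved by Boolean operations, as is finiteness of the VC and Littlestone dimensions. Halfspaces show that the exponent is optimal up to the value of $C$ (Section 4.1).

For $0<\gamma\le1$, define $\mathtt{hsd}_\gamma(\mathcal H)$ in the same way as $\mathtt{hsd}$, using all distributions on which some concept, or its negation, has loss at most $(1-\gamma)/2$. The formal definition is in Section 2.1.

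**Theorem 4 (Noise).** *For every class $\mathcal H$ and every $0<\gamma\le1$,*
$$\mathtt{hsd}_\gamma(\mathcal H)\le(2j/\gamma)^{Cd}.$$

In contrapositive form, this is a boosting theorem for spheres. A very large sphere of weakly predictable distributions forces a large homological sphere of distributions that are realized exactly by single concepts of the original class.

### What was known

Classes of finite Littlestone dimension are closed under Boolean operations [ABMS20] and are list replicable [BLM20, CMY23]. This answers the first half of the question for such classes, but it excludes even thresholds.

Frick, Hosseini and Vasileuski [FHV26] developed the $\mathbb Z_2$-index of sign matrices and used the Stiefel–Whitney height to separate it from the coindex. Blondal, Hatami, Hatami, Lalov and Tretiak [BHHLT26] bounded the index by list replicability, and proved that the latter is subadditive under products of classes. Zhang [Zha26], building on an index bound of Frick, Hosseini, Myzelev, Narnapatti and Vasileuski, proved $\mathtt{LR}=O(\log|\mathcal H|\log|X|)$. This bound applies to Boolean combinations, but grows with the domain. For the sign-rank, Bun and Juvekar [BJ26] showed that a single intersection can cause an exponential increase.

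Approximate representations were introduced in [CMW24] and were left outside the framework of [CMW25]. Bindua, Hatami, Karimi and Robere [BHKR26] prove lower bounds for approximate representations by halfspaces. They also observe that the Borsuk–Ulam theorem applies if the approximating halfspace depends continuously on the distribution. Theorem 4 needs no such assumption and allows an arbitrary target class, although its bound is exponential.

### What remains open

Our hypothesis is a bound on $\mathtt{hsd}$. We do not know whether a bound on $\mathtt{sd}$ alone suffices, or whether finite $\mathtt{sd}$ implies finite $\mathtt{hsd}$ for total classes. The proof needs homology because it cuts spaces into pieces, and maps from genuine spheres behave badly under cutting. Even one suspension can raise their largest dimension by an arbitrary amount [Dan26]. We also do not know whether $\mathtt{hsd}_\gamma$ is bounded by a fixed polynomial in $j/\gamma$.

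### Paper overview

Section 2 collects the tools. Section 3 states a selection theorem from which both results follow, and Section 4 gives applications. Appendix A proves the topological lemmas, Appendix B the selection theorem, and Appendix C the main results.

## 2 Preliminaries

We write $a_+=\max\{a,0\}$. Classes are nonempty, and total unless stated otherwise. We assume that $X$ is finite. Theorems 3 and 4 then pass to infinite domains by taking suprema.

### 2.1 Tools from learning theory

We record a distribution $P$ on $X\times\{\pm1\}$ by the vector $\mu\in\mathbb R^X$ with $\mu(x)=P(x,+)-P(x,-)$. The loss of $h$ is $(1-\langle\mu,h\rangle)/2$, and flipping the labels sends $\mu$ to $-\mu$. The realizable distributions form the subcomplex
$$\Delta_{\mathcal H}=\{\mu:\ \|\mu\|_1=1,\ \langle\mu,h\rangle=1\text{ for some }h\in\mathcal H\}$$
of the boundary of the crosspolytope. Put $\Delta^{\rm ant}_{\mathcal H}=\Delta_{\mathcal H}\cap-\Delta_{\mathcal H}$ and $\Delta^\pm_{\mathcal H}=\Delta_{\mathcal H}\cup-\Delta_{\mathcal H}$. We define
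$$W_\gamma=\Big\{\mu:\ \|\mu\|_1\le1,\ \max_{h\in\mathcal H}|\langle\mu,h\rangle|\ge\gamma\Big\},\qquad \mathtt{hsd}_\gamma(\mathcal H)=\ell(W_\gamma)-1.$$

A distribution $p$ on $\mathcal H$ gives a pseudometric $\operatorname{dis}_p(x,y)=\Pr_{h\sim p}[h(x)\ne h(y)]$ on $X$. We use two classical results.

- **Packing** [Hau95]. For $0<\varepsilon\le1$, a subset of $X$ with pairwise $\operatorname{dis}_p$-distances greater than $\varepsilon$ has at most $e(d+1)(2e/\varepsilon)^d$ elements.
- **Uniform convergence** [VC71]. Consider a family of events of VC dimension at most $n$, where $n\ge1$, and take at least $Cn\varepsilon^{-3}$ independent samples. With positive probability, the frequency of every event is within $\varepsilon$ of its probability.

### 2.2 Tools from topology

An *antipodal space* is a metrizable space with a continuous fixed-point free involution $u\mapsto-u$. An object depending on $u$ is *even* if it is the same at $u$ and $-u$. Cohomology is singular, with coefficients in $\mathbb F_2$. The following facts are standard.

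**Lemma 5 (Properties of the length).**

1. *An equivariant map $B'\to B$ implies $\ell(B')\le\ell(B)$.*
2. *The length is subadditive over finite covers by invariant open sets, or by invariant subcomplexes. If the sets are disjoint, the length of their union is the maximum of their lengths.*
3. *For open $U\subseteq B$, we have $\ell(U\cup-U)\le\ell(U\cap-U)+1$.*
4. *If an antipodal simplicial complex has length greater than $n$, then so does its $n$-skeleton.*
5. *Let $V_u\subseteq\mathbb R^D$, $u\in B$, be a continuous even family of $r$-dimensional subspaces. Let $F$ be the space of tuples $(u;L_1,\dots,L_r)$, where the $L_i$ are orthogonal lines spanning $V_u$. Let the involution of $F$ act on $u$ only. Then $\ell(F)=\ell(B)$.*
6. $\ell(\Delta^\pm_{\mathcal H})\le j$.

By part 5, choosing coordinate axes does not reduce the length. Orienting one axis reduces it by about a factor of two at worst.

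**Lemma 6 (Choosing a sign).** *Let $L_u\subseteq\mathbb R^D$, $u\in B$, be a continuous even family of lines, and let*
$$\widetilde B=\{(u,e):\ e\in L_u,\ \|e\|=1\}.$$
*If $J$ is a power of two and $\ell(B)>2J$, then $\ell(\widetilde B)>J$ for at least one of the involutions $(u,e)\mapsto(-u,e)$ and $(u,e)\mapsto(-u,-e)$.*

## 3 Selecting a cluster

By the packing bound, $X$ splits into boundedly many small clusters with respect to any $\operatorname{dis}_p$. Label one cluster $+$ and a distant cluster $-$. Every small subsample of the resulting dataset is then realized by a concept or its negation.

We would like to choose such a pair of clusters continuously along a sphere. In general this is impossible, since clusters merge, split and get permuted. The next theorem makes the choice after replacing the sphere with another antipodal space.

**Theorem 7 (Selection).** *Let $0<\delta<1$, and let $N\ge2$ and $n\ge1$ be integers. To each point $u$ of an antipodal space $B$, assign continuously a distribution $\nu_u$ on $X$ and a map $\varphi_u$ from $X$ to the unit sphere of $\mathbb R^D$. Suppose that:*

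- *$\varphi_u$ is even;*
- *for each $u$, the set $X$ splits into at most $N$ parts whose $\varphi_u$-images have diameter at most $\delta^2/100$;*
- *$\ell(B)>(N/\delta)^Cn$.*

*Then there are an antipodal space $B'$ with $\ell(B')>n$, an equivariant map $\pi\colon B'\to B$, and a continuous family of distributions $q_v$ on $X$, $v\in B'$, such that*
$$\operatorname{supp}q_v\subseteq\operatorname{supp}\nu_{\pi(v)},\qquad \operatorname{diam}\varphi_{\pi(v)}(\operatorname{supp}q_v)\le6\delta.$$

The partitions need not depend continuously on $u$, and the bound involves neither $|X|$ nor $D$.

The proof first projects to a subspace of bounded dimension and chooses coordinate axes in it. It then isolates a few heavy clusters with a grid, and orients the axes one at a time until a single cluster remains.

Two of the ideas come from elsewhere. Reducing to sign changes through a flag bundle, and obtaining nilpotence from Steenrod operations, are methods of Quillen [Qui71] and Serre [Ser65] in group cohomology. The grids are a sign-symmetric form of locality-sensitive hashing [IM98].

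We apply Theorem 7 through the following statement.

**Proposition 8 (Separated families).** *Let $0<\rho\le1$. To each point $u$ of an antipodal space $B$, assign continuously a distribution $\nu_u$ on $X$ and a distribution $p_u$ on $\mathcal H$, with $p_u$ even. Suppose that*
$$\operatorname{dis}_{p_u}(x,y)\ge\rho\qquad\text{for all }x\in\operatorname{supp}\nu_u,\ y\in\operatorname{supp}\nu_{-u}.$$
*Then $\ell(B)\le(2j/\rho)^{Cd}$.*

## 4 Applications

### 4.1 Boolean combinations of structured classes

Lemma 2 and the inequality $d\le j$ give the following answer to our question.

**Corollary 9.** *Suppose that one of $\mathtt{VC}^{\rm extr}$, $\mathtt{LR}_\varepsilon$, $\mathtt{SCO}$ and sign-rank is at most $b$ on all finite restrictions of $\mathcal H$, where $b\ge1$. Then*
$$\mathtt{sd}(\mathcal H^{[k]})\le(2kb)^{Cb}\qquad\text{and}\qquad\mathtt{hsd}_\gamma(\mathcal H)\le(2b/\gamma)^{Cb}.$$

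The combined concepts may also come from different classes, since Lemma 5(2) and 5(6) give $\mathtt{hsd}(\bigcup_i\mathcal H_i)<\sum_i(\mathtt{hsd}(\mathcal H_i)+2)$.

To see that the exponent in Theorem 3 has the right order, let $\mathcal H$ consist of the affine halfspaces in $\mathbb R^d$. Its dual VC dimension is $d$, and $j=O(d)$. For $k\ge d$, an arrangement of $k$ generic hyperplanes has at least $(k/d)^d$ cells, and $\mathcal H^{[k]}$ shatters a set with one point in each cell. Hence, for $k\ge\max\{2,d^2\}$,
$$k^{d/2}-1\le\mathtt{sd}(\mathcal H^{[k]})\le k^{Cd}.$$

### 4.2 A dichotomy for the advantage

Let $\gamma_n$ be the supremum of those $\gamma$ for which $\mathtt{hsd}_\gamma(\mathcal H)\ge n$, or zero if there are none. Theorem 4 gives an analogue of the Sauer–Shelah dichotomy.

**Corollary 10.** *For a class over any domain, either $\gamma_n=1$ for all $n$, or $\gamma_n=O(n^{-c})$ for some $c>0$.*

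The decay cannot be faster than polynomial in general. For the class of singletons together with the empty set, restricted to $n$ points, $W_{1/n}$ contains the whole $\ell_1$-sphere.

### 4.3 Disambiguations and approximate representations

Let $\mathcal L_{n,\varepsilon}$, for $0<\varepsilon<\pi/2$, be the partial class of linear classifiers with margin on $\mathbb S^n$. Its concept indexed by $u$ is $+$ on the $\varepsilon$-cap around $u$, is $-$ on the opposite cap, and is undefined elsewhere.

An *$\alpha$-representation* of a possibly partial class $\mathcal G$ by $\mathcal H$ is a map $r$ between their domains that pushes every $\mathcal G$-realizable distribution to one on which the best loss in $\mathcal H$ is at most $\alpha$ [CMW24].

**Corollary 11.** *Let $\mathcal H$ be a class over any domain.*

1. *If $\mathcal H^{[k]}$ disambiguates $\mathcal L_{n,\varepsilon}$ for some $\varepsilon>0$, then $n\le(2kj)^{Cd}$.*
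2. *If $\mathcal G$ has an $\alpha$-representation by $\mathcal H$ with $\alpha<1/2$, then $\mathtt{sd}(\mathcal G)\le(2j/(1-2\alpha))^{Cd}$. For $\mathcal G=\mathcal L_{n,\varepsilon}$, this bounds $n$ independently of the margin.*

*Proof.* Choose a finite subset of $\mathbb S^n$ whose open $\varepsilon$-caps cover the sphere. On this subset, let $\nu_u(x)$ be proportional to $(\varepsilon-\operatorname{dist}(u,x))_+$. The map $u\mapsto(\nu_u-\nu_{-u})/2$ shows that $\mathcal L_{n,\varepsilon}$ and all its disambiguations have $\mathtt{sd}\ge n$. Theorem 3 now gives part 1.

For part 2, restrict $\mathcal G$ to a finite domain and $\mathcal H$ to its image under $r$. Pushing forward along $r$ is an equivariant map $\Delta^{\rm ant}_{\mathcal G}\to W_{1-2\alpha}$, so Theorem 4 applies. ∎

## A Proofs for the topological tools

The cohomological background can be found in [Hat02].

*Proof of Lemma 5.* Part 1 is the naturality of $w$.

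For part 2, suppose that $w^{n_i}$ vanishes on the $i$-th set of the cover. Then it lifts to a class relative to that set, and the product of these lifts lies in $H^*(B/\pm,B/\pm)=0$. For disjoint sets, the cohomology ring is a direct product.

For part 3, write $U=\{f>0\}$ with $f\ge0$ continuous. Then $U\cup-U$ is the union of $U\cap-U$ and the invariant open set $\{u:f(u)\ne f(-u)\}$. The latter maps equivariantly to $\mathbb S^0$.

Part 4 holds because restriction to the $n$-skeleton of a CW complex is injective on $H^n$.

For part 5, $F/\pm$ is the flag bundle of a real vector bundle over $B/\pm$. It is an iterated projective bundle, so $H^*(B/\pm)\to H^*(F/\pm)$ is injective by the Leray–Hirsch theorem.

For part 6, the subcomplex $\Delta^{\rm ant}$ is an equivariant retract of an invariant open neighborhood in $\Delta^\pm$. This neighborhood has length $j-1$. The complement of $\Delta^{\rm ant}$ consists of two disjoint open sets exchanged by the involution, so it has length at most 1. ∎

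*Proof of Lemma 6.* The lines form a line bundle over $B/\pm$. Let $x$ be its first Stiefel–Whitney class. The two quotients of $\widetilde B$ are the double covers of $B/\pm$ with classes $x$ and $x+w$. On each of them, the class that defines the length is the pullback of $w$.

Suppose that both lengths are at most $J$. By the Gysin sequence, $w^J$ is then divisible by both $x$ and $x+w$.

For $a\in H^m$, put $T(a)=\sum_{i=0}^m x^{m-i}\operatorname{Sq}^ia$. The Cartan formula shows that $T$ is multiplicative. Moreover, $T(x)=x^2+x^2=0$ and $T(w)=w(w+x)$. Applying $T$ to an identity $w^J=xy$ gives
$$w^J(w+x)^J=0.$$
The same argument with $x+w$ in place of $x$ gives $w^Jx^J=0$. Since $J$ is a power of two, the sum of these identities is $w^{2J}=0$. This contradicts $\ell(B)>2J$. ∎

## B Proofs for cluster selection

Throughout this appendix, $\eta=\delta^2/100$.

### B.1 Sign-symmetric grids

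A *wall* in $\mathbb R^r$ is a set $\{z:|z_i|=a\}$ with $a>0$. A *grid* is a finite collection of walls, and its *cells* are the components of the complement of their union. Each cell is a product of open intervals. Changing the signs of coordinates permutes the cells.

Given $\kappa>0$ and a cell $Q$ of a grid $\Gamma$, put
$$\psi_Q(z)=\mathbf 1_Q(z)\min\Big\{1,\ \operatorname{dist}\big(z,\textstyle\bigcup\Gamma\big)/\kappa\Big\}.$$
These functions are continuous, and sign changes permute them along with the cells.

**Lemma 12.** *For $1\le r\le2N$, there are $\kappa>0$ and grids $\Gamma_1,\dots,\Gamma_M$ in $\mathbb R^r$, with $M\le(N/\delta)^C$, such that the function*
$$K(z,z')=\frac1M\sum_{m=1}^M\ \sum_{Q\text{ a cell of }\Gamma_m}\psi_Q(z)\psi_Q(z')$$
*satisfies the following for all $z,z'$ in the unit ball:*

- *if $\|z-z'\|\le\eta$, then $K(z,z')\ge N^{-1}-2N^{-5}$;*
- *if $\|z-z'\|\ge\delta$, then $K(z,z')\le2N^{-5}$.*

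*Proof.* Choose a random wall by taking $i$ uniform in $\{1,\dots,r\}$ and $a^2$ uniform in $(0,1)$. It meets the segment $[z,z']$ with probability $\theta/r$, where $\theta=\sum_i\theta_i$ and
$$\theta_i=\begin{cases}|z_i^2-z_i'^2|&\text{if }z_iz_i'\ge0,\\ \max\{z_i^2,z_i'^2\}&\text{otherwise.}\end{cases}$$
In both cases, $(z_i-z_i')^2/4\le\theta_i\le|z_i-z_i'|(|z_i|+|z_i'|)$. Summing and using Cauchy–Schwarz, we get
$$\|z-z'\|^2/4\le\theta\le2\|z-z'\|.$$

Form a random grid from $s=\lceil20r\delta^{-2}\ln N\rceil\le22r\delta^{-2}\ln N$ independent walls. The points $z,z'$ share a cell with probability $(1-\theta/r)^s$.

- If $\|z-z'\|\ge\delta$, this is at most $e^{-s\delta^2/(4r)}\le N^{-5}$.
- If $\|z-z'\|\le\eta$, this is at least $e^{-4s\eta/r}\ge N^{-1}$. Here we used $1-t\ge e^{-2t}$ for $0\le t\le1/2$.

Now consider the events "$z$ and $z'$ share a cell", indexed by pairs $(z,z')$. On any $m$ grids, their outcomes are determined by the positions of the $2r$ coordinates relative to at most $2sm$ real numbers. This leaves at most $(4sm+1)^{2r}$ patterns, so the family has VC dimension $O(r\log(rs))$.

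By uniform convergence, there are $M$ grids on which all these probabilities are approximated to within $N^{-5}$, where $2rN^5\le M\le(N/\delta)^C$. We may assume that no wall occurs twice among them, since this holds almost surely.

Take $\kappa$ so small that each point is within distance $\kappa$ of at most one of these walls for each coordinate $i$. Replacing $\mathbf 1_Q$ by $\psi_Q$ then affects a given pair $z,z'$ in at most $2r$ grids. It therefore lowers the average by at most $2r/M\le N^{-5}$, and never raises it. ∎

### B.2 Proof of Theorem 7

Let $J$ be the least power of two with $J\ge n$. Let $M$ bound the number of grids in Lemma 12 for all $r\le2N$. By choosing the constant in the theorem large enough, we may assume that
$$\ell(B)>6MN^7J.$$

**Step 1: reducing the dimension.** Consider the continuous even family of positive semidefinite matrices
$$A_u=\sum_{x\in X}\frac{\nu_u(x)+\nu_{-u}(x)}2\,\varphi_u(x)\varphi_u(x)^{\mathsf T}.$$
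Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $A_u$, followed by zeros. Their sum is 1.

The set $\varphi_u(X)$ lies within distance $\eta$ of a subspace of dimension at most $N$. By the variational characterization of eigenvalues, $\sum_{i>N}\lambda_i\le\eta^2$. In particular, $\lambda_{2N+1}\le\eta^2/N$.

Let $r\le2N$ be the largest index with $\lambda_r>\lambda_{r+1}$, and put $r=0$ if there is none. Then $\lambda_{r+1}=\dots=\lambda_{2N+1}$, so $\sum_{i>r}\lambda_i\le2\eta^2<1$. This forces $r\ge1$. Therefore the invariant open sets
$$B_r=\Big\{u:\ \lambda_r>\lambda_{r+1},\ \sum_{i>r}\lambda_i<4\eta^2\Big\},\qquad1\le r\le2N,$$
cover $B$. By Lemma 5(2), we can fix $r$ with $\ell(B_r)>3MN^6J$.

On $B_r$, the span $V_u$ of the top $r$ eigenvectors is continuous and even. Moreover,
$$\sum_x\nu_u(x)\operatorname{dist}(\varphi_u(x),V_u)^2<8\eta^2<\delta^2.$$
We may therefore replace $\nu_u(x)$ by the normalization of $\nu_u(x)\big(\delta-\operatorname{dist}(\varphi_u(x),V_u)\big)_+$. This preserves continuity and does not enlarge the support. Now $\varphi_u(\operatorname{supp}\nu_u)$ lies within distance $\delta$ of $V_u$.

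Let $z_u(x)$ be the orthogonal projection of $\varphi_u(x)$ to $V_u$. It remains to select a distribution whose support has a $z_u$-image of diameter at most $4\delta$.

**Step 2: choosing axes.** Apply Lemma 5(5) to the family $V_u$ over $B_r$. This gives an antipodal space $F$ with $\ell(F)>3MN^6J$.

A point $v=(u;L_1,\dots,L_r)$ of $F$ identifies $V_u$ with $\mathbb R^r$ up to sign changes. So each grid from Lemma 12 defines a grid in $V_u$, together with its cells and the functions $\psi_Q$. Near any point of $F$, the axes can be oriented continuously. This identifies the cells at nearby points, and all continuity statements about cells refer to this identification.

**Step 3: selecting a few cells.** Fix a continuous function $\chi\colon[0,\infty)\to[-1,1]$ that equals $1$ on $[0,\delta]$ and $-1$ on $[2\delta,\infty)$. At a point $v\in F$ over $u$, define for each cell $Q$
$$a_Q(x)=\nu_u(x)\,\psi_Q(z_u(x)),$$
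$$b_Q(x)=a_Q(x)\Big(\sum_ya_Q(y)\,\chi\big(\|z_u(x)-z_u(y)\|\big)\Big)_+,\qquad S(Q)=\sum_xb_Q(x).$$
We call $S(Q)$ the *score* of $Q$. All these quantities are continuous in $v$.

If $b_Q(x)>0$, then more than half of the $a_Q$-mass projects to within $2\delta$ of $z_u(x)$. Two such majorities intersect, so
$$\operatorname{diam}z_u(\operatorname{supp}b_Q)\le4\delta.\tag{1}$$

Two independent samples from $\nu_u$ fall in the same part of the assumed partition with probability at least $1/N$. In that case their projections are within distance $\eta$. Also, $\chi$ is negative only at distances greater than $\delta$. By Lemma 12, the average of $\sum_QS(Q)$ over the grids is at least
$$\sum_{x,y}\nu_u(x)\nu_u(y)\,K\big(z_u(x),z_u(y)\big)\,\chi\big(\|z_u(x)-z_u(y)\|\big)\ \ge\ N^{-1}(N^{-1}-2N^{-5})-2N^{-5}\ \ge\ N^{-3}.$$

Take a grid with $\sum_QS(Q)\ge N^{-3}$. Since $S(Q)\le\|a_Q\|_1^2$ and $\sum_Q\|a_Q\|_1\le1$, we have
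$$N^{-3}\le\sum_QS(Q)\le\sum_Q\|a_Q\|_1\sqrt{S(Q)}\le\max_Q\sqrt{S(Q)}.$$
Every cell of maximal score thus has $\|a_Q\|_1\ge N^{-3}$. Hence there are at most $N^3$ such cells.

For a grid $\Gamma$ and $1\le m\le N^3$, let $U_{\Gamma,m}\subseteq F$ be the set where the $m$-th largest score in $\Gamma$ strictly exceeds the $(m+1)$-st. Here the list of scores is followed by zeros. These sets are open, and we have just shown that they cover $F$.

By Lemma 5(2), one of them, $U$, has $\ell(U\cup-U)>3N^3J$. By Lemma 5(3), the space $Z=U\cap-U$ satisfies
$$\ell(Z)>2N^3J.$$
For $v\in Z$, let $E_v$ consist of the $m$ cells of largest score. This set is locally constant, and all its cells have positive score. Choose $t$ with $m\le2^t\le2N^3$.

**Step 4: selecting one cell.** We maintain the following data:

- an antipodal space $Z$ with $\ell(Z)>2^tJ$ and an equivariant map to $F$;
- a locally constant nonempty set $E_v$ of at most $2^t$ cells of positive score, for $v\in Z$.

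Suppose that $t\ge1$. We show how to decrease $t$ by one.

Let $i(v)$ be the first index $i$ for which the cells of $E_v$ do not all have the same projection to $L_i$. If $|E_v|=1$, put $i(v)=1$. This function is locally constant. The invariant set $\{v:i(v)\ne i(-v)\}$ is open and closed, and it maps equivariantly to $\mathbb S^0$. By Lemma 5(2), we can discard it without changing $\ell(Z)$.

Now $L_{i(v)}$ is a continuous even family of lines. By Lemma 6, the space $\widetilde Z$ of pairs $(v,e)$, with $e$ a unit vector in $L_{i(v)}$, has length greater than $2^{t-1}J$ for a suitable involution. Its projection to $Z$ is equivariant.

If $|E_v|=1$, put $E_{(v,e)}=E_v$. Otherwise, the distinct projections of the cells to $L_{i(v)}$ are disjoint intervals, ordered by $e$. Let $E'$ consist of the cells with the highest projection. Put $E_{(v,e)}=E'$ if $|E'|\le|E_v|/2$, and $E_{(v,e)}=E_v\setminus E'$ otherwise. In all cases, the new set is nonempty, locally constant and of size at most $2^{t-1}$.

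When $t=0$, we have an antipodal space $B'$ with $\ell(B')>J\ge n$, mapping equivariantly to $B$. It carries a single locally constant cell $Q_v$ of positive score. Put $q_v=b_{Q_v}/S(Q_v)$. By (1) and Step 1, this family has the required properties. ∎

## C Proofs for the main results

### C.1 Separated families

*Proof of Proposition 8.* Define unit vectors
$$\varphi_u(x)=\big(\sqrt{p_u(h)}\,h(x)\big)_{h\in\mathcal H}.$$
They are continuous and even in $u$, and $\|\varphi_u(x)-\varphi_u(y)\|^2=4\operatorname{dis}_{p_u}(x,y)$.

Set $\delta^2=\rho/(10(j+1))$ and $\eta=\delta^2/100$. Take a maximal subset of $X$ with pairwise $\operatorname{dis}_{p_u}$-distances greater than $\eta^2/8$, and assign each point to a nearest element of it. The resulting parts have $\varphi_u$-images of diameter at most $\eta$. By the packing bound, their number is at most an integer $N$ with $2\le N\le(2j/\rho)^{Cd}$.

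Suppose that the proposition fails for a sufficiently large constant. Then Theorem 7 applies with $n=j$. We obtain $B'$ with $\ell(B')>j$, and distributions $q_v$. With respect to $\operatorname{dis}_{p_{\pi(v)}}$, the supports of $q_v$ and $q_{-v}$ each have diameter at most $9\delta^2$, and they are at distance at least $\rho$ from one another.

In particular, the two supports are disjoint. So $v\mapsto(q_v-q_{-v})/2$ is an equivariant map to the boundary of the crosspolytope. Let $\mathcal K$ be the smallest subcomplex containing its image. Then $\ell(\mathcal K)>j$. By Lemma 5(4), the $j$-skeleton of $\mathcal K$ also has length greater than $j$.

Let $\sigma$ be a simplex of this skeleton. For some $v$, its positive points lie in $\operatorname{supp}q_v$ and its negative points lie in $\operatorname{supp}q_{-v}$. Fix $x_0\in\operatorname{supp}q_v$ and $y_0\in\operatorname{supp}q_{-v}$, and draw $h\sim p_{\pi(v)}$.

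With probability at least $\rho$, we have $h(x_0)\ne h(y_0)$. On the other hand, $\sigma$ has at most $j+1$ vertices. So the probability that $h$ separates one of its positive points from $x_0$, or one of its negative points from $y_0$, is at most $9\delta^2(j+1)<\rho$.

It follows that some concept or its negation realizes $\sigma$. Thus the $j$-skeleton of $\mathcal K$ is contained in $\Delta^\pm_{\mathcal H}$, contradicting Lemma 5(6). ∎

### C.2 Boolean operations

*Proof of Theorem 3.* The first inequality follows from Lemma 5(1). For the second, put $\mathcal G=\mathcal H^{[k]}$. For each $g\in\mathcal G$, fix $k$ concepts of $\mathcal H$ of which $g$ is a Boolean combination.

Let $t=1/(2|X|)$ and $U=\{\mu\in\Delta^{\rm ant}_{\mathcal G}:\max_x\mu(x)>t\}$. Then $U\cup-U=\Delta^{\rm ant}_{\mathcal G}$. By Lemma 5(3), $\mathtt{hsd}(\mathcal G)\le\ell(B)$, where $B=U\cap-U$.

For $\mu\in B$, let $\nu_\mu(x)$ be proportional to $(\mu(x)-t)_+$. To sample from $p_\mu$, first draw $g\in\mathcal G$ with probability proportional to
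$$\big(|\langle\mu,g\rangle|-1+2t\big)_+,$$
and then choose one of its $k$ concepts uniformly. The weights are not all zero, because $\mu$ is realizable. Both families are continuous, and $p_\mu$ is even.

If $g$ has positive weight, then $g$ or $-g$ has loss less than $t$. That function is therefore correct at every $x$ with $|\mu(x)|>t$. Consequently, $g(x)\ne g(y)$ whenever $x\in\operatorname{supp}\nu_\mu$ and $y\in\operatorname{supp}\nu_{-\mu}$.

At least one of the $k$ concepts of $g$ then separates $x$ from $y$. Hence $\operatorname{dis}_{p_\mu}(x,y)\ge1/k$, and Proposition 8 gives $\ell(B)\le(2kj)^{Cd}$. ∎

### C.3 Noise

*Proof of Theorem 4.* For $\mu\in W_\gamma$, let $p_\mu(h)$ be proportional to $(|\langle\mu,h\rangle|-\gamma/2)_+$, and put
$$f_\mu=\sum_{h\in\mathcal H}p_\mu(h)\operatorname{sign}(\langle\mu,h\rangle)\,h.$$
Both are continuous in $\mu$, since $p_\mu(h)$ vanishes near the points where the sign changes. Also, $p_\mu$ is even and $f_{-\mu}=-f_\mu$.

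We have $\langle\mu,f_\mu\rangle>\gamma/2$ and $\|\mu\|_1\le1$, so $\|f_\mu\|_\infty>\gamma/2$. The open set $U=\{\mu:\max_xf_\mu(x)>\gamma/2\}$ therefore satisfies $U\cup-U=W_\gamma$. As before, $\mathtt{hsd}_\gamma(\mathcal H)\le\ell(B)$ for $B=U\cap-U$.

On $B$, let $\nu_\mu(x)$ be proportional to $(f_\mu(x)-\gamma/2)_+$. For $x\in\operatorname{supp}\nu_\mu$ and $y\in\operatorname{supp}\nu_{-\mu}$,
$$\gamma<f_\mu(x)-f_\mu(y)\le2\operatorname{dis}_{p_\mu}(x,y).$$
Proposition 8 with $\rho=\gamma/2$ completes the proof. ∎

### C.4 Comparison with the four parameters

*Proof of Lemma 2.* The inequality $\mathtt{sd}\le\mathtt{hsd}$ follows from Lemma 5(1). The upper bounds are routine consequences of [CMW25]; compare [FHV26, BHHLT26].

Let $b$ be the parameter in question. It suffices to find a continuous map $f\colon\Delta^{\rm ant}_{\mathcal H}\to\mathbb R^{2b+1}$ with $f(\mu)\ne f(-\mu)$. Normalizing $f(\mu)-f(-\mu)$ then gives an equivariant map to $\mathbb S^{2b}$. A map to a polyhedron of dimension at most $b$ also suffices, since such a polyhedron embeds in $\mathbb R^{2b+1}$.

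- **Extremal classes.** By [CMW25], for an extremal class $\mathcal E$ there is a map from $\Delta_{\mathcal E}$ to its cubical complex, of dimension $\mathtt{VC}(\mathcal E)$, that identifies no antipodal pair.
- **List replicability.** By [CCMY24], $\Delta_{\mathcal H}$ has a finite closed cover of overlap at most $b$, on each set of which some hypothesis has loss at most $\varepsilon$. Small open neighborhoods of these sets have the same overlap and contain no antipodal pair. A partition of unity gives the required map to their nerve.
- **SCO.** The proof of $\mathtt{sd}+1\le\mathtt{SCO}$ in [CMW25] assigns to each $\mu$ a nonempty convex set $G_\mu\subseteq\mathbb R^b$ of near-minimizers. These sets satisfy $G_\mu\cap G_{-\mu}=\emptyset$, and each set $\{\mu:a\in G_\mu\}$ is open. A partition of unity gives a continuous selection $f(\mu)\in G_\mu$.
- **Sign-rank.** For a linear representation $\varphi\colon X\to\mathbb R^b$, take $f(\mu)=\sum_x\mu(x)\varphi(x)$. This map is odd. It does not vanish, since $f(\mu)$ has positive inner product with the vector representing a concept that realizes $\mu$. ∎
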